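\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Fb}{\overline F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{\Large\bf The Cost of Removing the Random Perturbations\\ in Linearly Constrained Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
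In this work, we study the role of randomization in bilevel problems with smooth data and a strongly convex, linearly constrained lower level (LL). The DS-BLO method of Khanduri et al.\ uses two random perturbations to reach an $(\epsilon,\delta)$-Goldstein stationary point of a smoothed objective in $\widetilde O(\delta^{-1}\epsilon^{-4})$ iterations. For algorithms that query values and Clarke subgradients of the implicit function, we show that a dimension-free rate needs neither perturbation, and we determine what their removal costs. Suppose that the nearly active constraints have condition number at most $\kappa$ in the metric of the LL Hessian. For fixed $\kappa>1$, fixed and sufficiently large problem constants, unit initial gap and $\epsilon\le\delta\le1$, the optimal dimension-free deterministic query complexity is
\[
\delta^{-1}\epsilon^{-1-p(\kappa)+o(1)},\qquad p(\kappa)=\frac{\pi}{2\arctan\kappa^{-1/2}} .
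\]
Thus the rate of DS-BLO can be beaten without randomness if $\kappa<3$, and cannot be reached without it if $\kappa>3$. The upper bound is attained by clipped momentum with a power-law memory. The lower bound uses a quadratic LL problem on a box. If only the exactly active constraints are well conditioned, as in the analysis of DS-BLO, we show that the optimal exponent is $\Theta(\sqrt\kappa)$.
\end{abstract}

\section{Introduction}

In a bilevel problem, an upper-level (UL) objective is evaluated at the solution of a lower-level (LL) problem. Hyperparameter tuning, meta-learning and adversarial training have this form, and in the last of these the LL variable is confined to a box. We consider the class studied by Khanduri, Tsaknakis, Zhang, Liu and Hong \cite{dsblo}.
\begin{tcolorbox}[colframe=gray!25,colback=gray!10,coltitle=black,title=\bf Linearly constrained bilevel problem]
\vspace{-3mm}
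\begin{equation}\label{eq:P}
\min_{x\in\R^{d_u}}F(x):=f(x,y^*(x)),\qquad y^*(x)=\argmin_{y\in\R^{d_\ell}}\{g(x,y):Ay+Bx\le b\}.
\end{equation}
\end{tcolorbox}
\noindent Here $f$ and $g$ are smooth and $g(x,\cdot)$ is strongly convex. The implicit function $F$ has kinks where the active set changes, so progress is measured by Goldstein stationarity.

The DS-BLO algorithm of \cite{dsblo} randomizes twice. It adds a random term $q^\top y$ to $g$, which replaces $F$ by a function $F_q$ whose mean $\Fb=\E_qF_q$ is differentiable. It also evaluates each gradient at a random point of the current step, so that the chain rule holds in expectation. In \cite{dsblo} the second perturbation is described as necessary for a dimension-free rate, on the strength of a lower bound of Jordan et al.\ \cite{jordan}.

For general Lipschitz functions the role of randomness is well understood. Randomized methods are dimension-free \cite{zhang} and attain the optimal rate $O(\delta^{-1}\epsilon^{-3})$ \cite{cmo,kornowskiA}. Deterministic methods cannot be dimension-free \cite{jordan,tianso}, and in fact need exponentially many queries \cite{kornowskiB,dingyuan}. The first-order methods for \eqref{eq:P} in \cite{kpwzs} are also randomized. However, the known hard functions need not be implicit functions of well-conditioned problems. In the positive direction, Kong and Lewis \cite{konglewis} give a deterministic method whose cost is governed by a nonconvexity modulus $\Lambda$. This does not settle the question for \eqref{eq:P}: our lower bound implies that, for $\kappa>3$, the constants of \eqref{eq:P} do not bound $\Lambda$. Table~\ref{tab} summarizes these results.

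\begin{table}[t]
\centering\small
\caption{Queries needed for $(\epsilon,\delta)$-Goldstein stationarity, with the initial gap and the problem constants fixed. The rate of DS-BLO refers to $\Fb$. The lower bound in the last row requires $\kappa>1$, $L\ge3\sqrt\kappa$ and $\epsilon\le\delta\le1$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
\bf RESULT&\bf CLASS&\bf METHOD&\bf COMPLEXITY\\\hline\hline
DS-BLO \cite{dsblo}&Problem \eqref{eq:P}&Randomized&$\widetilde O(\delta^{-1}\epsilon^{-4})$\\\hline
\cite{cmo}&Lipschitz&Randomized&$O(\delta^{-1}\epsilon^{-3})$\\\hline
\cite{kornowskiB,dingyuan}&Lipschitz&Deterministic&Exponential in $d_u$\\\hline
\cite{konglewis}&Modulus $\Lambda$&Deterministic&$O(\delta^{-1}\epsilon^{-3}(1+\Lambda/\epsilon))$\\\hline
This work&\eqref{eq:P}, Assumption \ref{a2}(a)&Deterministic&$\le\delta^{-1}\epsilon^{-1-32\sqrt\kappa-o(1)}$\\\hline
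This work&\eqref{eq:P}, Assumption \ref{a2}(b)&Deterministic&$\delta^{-1}\epsilon^{-1-p(\kappa)+o(1)}$, tight\\\hline
\end{tabular}
\end{table}

\medskip\noindent{\bf Contributions of this work.} Let $\kappa$ be the condition number in Assumption~\ref{a2}, and put
\[
p(\kappa):=\frac{\pi}{2\arctan\kappa^{-1/2}} .
\]
Then $p(1)=2$, $p(3)=3$, and $p(\kappa)\sim\frac\pi2\sqrt\kappa$ as $\kappa\to\infty$.

$\bullet$ We give a deterministic method that finds a Goldstein stationary point of $F$ itself. If the nearly active constraints are well conditioned, it uses $O(\delta^{-1}\epsilon^{-1-p})$ subgradients for any $p>p(\kappa)$. If only the active constraints are, any $p>32\sqrt\kappa$ works (Theorem~\ref{thm:upper}). The constants depend on neither the dimensions nor the number of constraints.

$\bullet$ For $\kappa>1$, $p<p(\kappa)$ and $\epsilon\le\delta\le1$, we prove that every deterministic method that queries $F$ and $\partial F$ needs $\Omega(\delta^{-1}\epsilon^{-1-p})$ queries (Theorem~\ref{thm:lower}). For example, at $\kappa=100$ the optimal deterministic exponent of $1/\epsilon$ is about $16.8$, while randomized methods achieve $3$.

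\medskip\noindent{\bf Comparison with \cite{dsblo}.} Both results extend to the case where the LL perturbation is kept and only the sampling along the step is dropped. The upper bound then holds for $\Fb$ with stochastic gradients. The lower bound holds for gradient methods whose rule does not depend on the law of $q$, once $q$ is small enough. In this sense the second perturbation is not what removes the dimension from the rate. Its effect is to remove the condition number from the exponent. Our lower bound does not apply to methods that inspect $y^*(x)$ or the LL data in other ways.

\section{A chain rule without sampling}\label{sec:chain}

Write $s(x)=b-Ay^*(x)-Bx$ for the slack and $\lambda(x)$ for the multiplier, and let $z(x)=(y^*(x),\lambda(x))$. Let $H$ and $H_x$ be the Jacobians of $\nabla_yg$ in $y$ and in $x$, evaluated at $(x,y^*(x))$. A subscript $S$ selects rows. Norms are Euclidean or spectral. Fix $L,\kappa\ge1$.

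\begin{assump}\label{a1}
The gradient $\nabla f$ is bounded by $L$ and is $L$-Lipschitz. The function $g$ is $C^2$ with $\nabla^2_{yy}g\succeq I/L$, and $\nabla_yg$, $\nabla^2_{yy}g$, $\nabla^2_{xy}g$ are $L$-Lipschitz. The LL problem is feasible for every $x$, and $\|B\|\le L$.
\end{assump}

\begin{assump}\label{a2}
There is $\mu\in[1/L,L]$ such that, for every $x$,
\begin{equation}\label{eq:cond}
\mu I\preceq A_SH^{-1}A_S^\top\preceq\kappa\mu I .
\end{equation}
We use two versions:
\begin{enumerate}[label=(\alph*),nosep]
\item $S=\{i:s_i(x)=0\}$ is the active set;
\item $S=\{i:s_i(x)\le1/L\}$ is the nearly active set, and each row of $A$ has norm at most $L$.
\end{enumerate}
\end{assump}

Assumptions \ref{a1} and \ref{a2}(a) hold in the setting of \cite[Assumptions 1--3]{dsblo}, where the constants $L_A$ and $\overline L_A$ supply the bounds in \eqref{eq:cond}. Version (b) implies version (a). It holds if $A$ has full row rank and is well conditioned. It also holds for a box with sides longer than $2/L$, with $\kappa$ the ratio of the upper and lower bounds on $\nabla^2_{yy}g$.

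We call $p$ \emph{admissible} if Assumption~\ref{a2}(b) holds and $p>p(\kappa)$, or if Assumption~\ref{a2}(a) holds and $p>32\sqrt\kappa$. Throughout, $\alpha=1/p\in(0,1/2)$, and $C$ denotes constants that depend only on $L$, $\kappa$ and $p$.

\subsection{Stationarity and the oracle}

\begin{defn}
Let $\partial F$ be the Clarke subdifferential and $\partial_\delta F(x)=\conv\bigcup_{\|x'-x\|\le\delta}\partial F(x')$. We call $x$ \emph{$(\epsilon,\delta)$-Goldstein stationary} if $\dist(0,\partial_\delta F(x))\le\epsilon$.
\end{defn}

A \emph{deterministic method} knows $d_u$ and the problem constants. It chooses each query as a function of the earlier answers $(F(x),\partial F(x))$, and its output counts as a query. This is the first-order model of \cite{jordan}. Our algorithm needs less, namely one arbitrary element of $\partial F(x)$ per query. Under strict complementarity this element is the implicit gradient of \cite[Proposition 2.3]{dsblo}. We count queries and do not address the cost of answering them.

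\subsection{Regularity of the solution map}

The next four statements are proved in Appendix~\ref{app:2}. Call $S$ \emph{compatible} with $x$ if $\{i:\lambda_i(x)>0\}\subseteq S\subseteq\{i:s_i(x)=0\}$. A \emph{path} is a continuous piecewise linear map $x(\cdot):\R\to\R^{d_u}$ that has finitely many pieces and is constant on each side of a bounded interval. Along a path we write $z(t)$ for $z(x(t))$, and similarly for other quantities. We first collect standard facts.

\begin{lem}\label{lem:basic}
Under Assumptions \ref{a1} and \ref{a2}(a), the map $z$ is well defined and $C$-Lipschitz, and $z'$ has bounded variation along every path. If $S$ is compatible with $x$, the matrix of the system
\begin{equation}\label{eq:lin}
H\dot y+A_S^\top\dot\lambda=-H_xd,\qquad A_S\dot y=-B_Sd
\end{equation}
has an inverse of norm at most $C$. Writing its solution as $\dot y=J_Sd$, we have
\[
\partial F(x)\subseteq\conv\{\nabla_xf+J_S^\top\nabla_yf:\ S\text{ compatible with }x\}.
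\]
\end{lem}

A general Lipschitz function can have a misleading gradient on a very small set. For an implicit function, such a gradient is always detected by second differences of the primal--dual solution.

\begin{lem}[\bf Three-point inequality]\label{lem:three}
Under Assumptions \ref{a1} and \ref{a2}(a), for all $x^-,x,x^+$ and all $\zeta\in\partial F(x)$,
\[
|F(x^+)-F(x)-\ip{\zeta}{x^+-x}|\le C\big(\|D^2x\|+\|D^2z\|+\|x^+-x\|^2\big),
\]
where $D^2x=x^+-2x+x^-$ and $D^2z=z(x^+)-2z(x)+z(x^-)$.
\end{lem}

We control these second differences by the fractional Sobolev seminorm
\[
[u]^2:=\frac1{2\pi}\int_\R|\xi|^{2\alpha}\|\widehat u(\xi)\|^2d\xi
=c_\alpha\iint\frac{\|u(t)-u(r)\|^2}{|t-r|^{1+2\alpha}}\,dt\,dr,
\]
whose inner product is denoted by $[u,v]$. It is finite on compactly supported functions of bounded variation. By complementarity, $\lambda_i'$ and $s_i'$ are orthogonal in $L^2$. The next lemma measures how much of this orthogonality survives at order $\alpha$.

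\begin{lem}\label{lem:angle}
Let $U,V\ge0$ be Lipschitz functions on $\R$ with $UV=0$, whose derivatives have compact support and bounded variation. Then $[U',V']\le\sin(\pi\alpha)[U'][V']$.
\end{lem}

This is a quantitative form of the boundedness of $u\mapsto|u|$ on $H^{1+\alpha}$, due to Bourdaud and Meyer \cite{bm} and Oswald \cite{oswald}. Our proof starts from an integral formula of Musina and Nazarov \cite{mn}.

\begin{prop}\label{prop:reg}
Let Assumption \ref{a1} hold and let $p$ be admissible. There is $\delta_0\in(0,1]$, depending only on $L,\kappa,p$, such that $[z']\le C[x']$ along every path for which $x'$ is supported in $[0,K]$ and $\|x'\|\le\delta_0/K$, for some $K>0$.
\end{prop}

The threshold $p(\kappa)$ comes from the equation $\sin(\pi\alpha)=2\sqrt\kappa/(1+\kappa)$. The same arctangent appears in the H\"older exponent of Piccinini and Spagnolo \cite{ps} for isotropic elliptic equations in the plane. We can now state the replacement for sampling. Define the probability weights
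\[
a_k:=k^{-2\alpha}-(k+1)^{-2\alpha},\qquad k\ge1 .
\]

\begin{prop}[\bf Discrete chain rule]\label{prop:chain}
Let Assumption \ref{a1} hold and let $p$ be admissible. Let $x_{t+1}=x_t+d_t$ with $\|d_t\|\le\delta_0/K$ for $0\le t<K$, and set $d_t=0$ for all other $t\in\Z$. For any $\zeta_t\in\partial F(x_t)$,
\[
\Big|F(x_K)-F(x_0)-\sum_{t=0}^{K-1}\ip{\zeta_t}{d_t}\Big|\le C\sqrt{K\mathcal D}+C\sum_t\|d_t\|^2,
\qquad \mathcal D:=\sum_{k\ge1}a_k\sum_{t\in\Z}\|d_t-d_{t-k}\|^2 .
\]
\end{prop}
\begin{proof}
Take the path with $x(0)=x_0$ and $x'=d_t$ on $(t,t+1)$. The function $h\mapsto\|x'(\cdot+h)-x'\|_{L^2}^2$ interpolates linearly between its values $\sum_t\|d_t-d_{t-k}\|^2$ at the integers $k\ge0$. Since $2\alpha<1$ and $a_k\ge2\alpha(k+1)^{-1-2\alpha}$, we get $[x']^2\le C\mathcal D$. Next,
\[
\sum_{t=0}^{K-1}\|z(t+1)-2z(t)+z(t-1)\|\le\int_{-1}^{K-1}\|z'(r+1)-z'(r)\|\,dr
\overset{(a)}{\le}2\sqrt K\,[z']\overset{(b)}{\le}C\sqrt{K\mathcal D},
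\]
where $(a)$ uses Cauchy--Schwarz and $|e^{\mathrm i\xi}-1|\le2|\xi|^\alpha$, and $(b)$ uses Proposition~\ref{prop:reg}. The same bound holds with $x$ in place of $z$. Now sum Lemma~\ref{lem:three} over $t$, with $x_{-1}=x_0$.
\end{proof}

\section{A perturbation-free algorithm with power-law momentum}

The error in Proposition~\ref{prop:chain} depends on the roughness $\mathcal D$ of the steps. We therefore design the momentum so that it dissipates exactly this quantity. The geometric memory of DS-BLO is replaced by the heavy-tailed weights $a_k$.

\begin{algorithm}[h]
\caption{Power-law momentum for bilevel optimization}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input.} $x_0$, $\epsilon$, radius $\rho$, epoch length $K$. Set $\ell=\rho/K$ and $\eta=\ell K^{-\alpha}$.
\Loop
\For{$t=0,\dots,K-1$}
\State Query $\zeta_t\in\partial F(x_t)$ and set $m_t=\sum_{k=1}^ta_kd_{t-k}$.
\State Let $d_t$ be the projection of $m_t-\eta\zeta_t$ onto $\{d:\|d\|\le\ell\}$. Set $x_{t+1}=x_t+d_t$.
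\EndFor
\State If $\overline\zeta=\frac1K\sum_t\zeta_t$ has norm at most $\epsilon$, return $x_0$. Otherwise set $x_0\gets x_K$.
\EndLoop
\end{algorithmic}
\end{algorithm}

Choosing clipped steps by an online learner is the idea of Cutkosky, Mehta and Orabona \cite{cmo}, who combine it with sampling along the step. Mixing an online iterate with all of its predecessors goes back at least to Bousquet and Warmuth \cite{bw}.

\subsection{Convergence guarantees}

\begin{lem}\label{lem:descent}
Let Assumption \ref{a1} hold, let $p$ be admissible and let $\rho\le\delta_0$. Each epoch of Algorithm~\ref{alg} satisfies
\[
F(x_K)-F(x_0)\le-\rho\|\overline\zeta\|+C_0\rho K^{-\alpha},
\]
where $C_0$ depends only on $L,\kappa,p$.
\end{lem}
\begin{proof}
For $\|u\|\le\ell$, the optimality condition of the projection gives
\[
\eta\ip{\zeta_t}{d_t-u}\le\ip{d_t-m_t}{u}-\ip{d_t-m_t}{d_t}.
\]
Since $\sum_{k\ge j}a_k=j^{-2\alpha}$, we have the identities
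\[
\sum_{t=0}^{K-1}(d_t-m_t)=\sum_{t=0}^{K-1}(K-t)^{-2\alpha}d_t,\qquad
\sum_{t=0}^{K-1}\ip{d_t-m_t}{d_t}=\sum_{k\ge1}a_k\sum_{t\in\Z}\ip{d_t-d_{t-k}}{d_t}=\frac{\mathcal D}2 .
\]
Choose $u$ with $\ip{\overline\zeta}{u}=-\ell\|\overline\zeta\|$, sum over $t$, and apply Proposition~\ref{prop:chain}. This gives
\[
F(x_K)-F(x_0)\le-\rho\|\overline\zeta\|+\frac{\ell^2K^{1-2\alpha}}{(1-2\alpha)\eta}
+\Big(C\sqrt{K\mathcal D}-\frac{\mathcal D}{2\eta}\Big)+CK\ell^2 .
\]
The bracket is at most $C^2K\eta/2$. Finally, $\ell^2K^{1-2\alpha}/\eta=K\eta=\rho K^{-\alpha}$ and $K\ell^2\le\rho K^{-\alpha}$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption \ref{a1} hold and let $p$ be admissible. Let $\epsilon,\delta\in(0,1]$ and $F(x_0)-\inf F\le\Delta$. With $\rho=\min\{\delta,\delta_0\}$ and $K=\lceil(2C_0/\epsilon)^p\rceil$, Algorithm~\ref{alg} returns an $(\epsilon,\delta)$-Goldstein stationary point of $F$ after at most
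\[
C\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\epsilon^{-p}\quad\text{queries.}
\]
\end{theorem}
\begin{proof}
An epoch stays within distance $\rho\le\delta$ of its starting point, so $\overline\zeta\in\partial_\delta F(x_0)$ and the output is correct. By Lemma~\ref{lem:descent}, every epoch that fails the stopping test lowers $F$ by at least $\rho\epsilon/2\ge\delta_0\delta\epsilon/2$.
\end{proof}

The same argument covers the perturbed stochastic problem of \cite{dsblo}.

\begin{cor}\label{cor:stoch}
Let the assumptions on the problem and on $p$ in Theorem~\ref{thm:upper} hold for $g+q^\top y$, for every $q$ in the support of its law. Suppose, as in \cite[Proposition 2.3]{dsblo}, that at every $x$ the function $F_q$ is almost surely differentiable and $\nabla\Fb(x)=\E\nabla F_q(x)$. Let $\Fb(x_0)-\inf\Fb\le\Delta$. Run Algorithm~\ref{alg} without the stopping test, with conditionally unbiased estimates $\zeta_t$ of $\nabla\Fb(x_t)$ of variance at most $\sigma_0^2$. Then $O((1+\Delta/(\delta\epsilon))\epsilon^{-p})$ queries suffice to make the average of $\E\dist(0,\partial_\delta\Fb(x_0))$ over the epochs at most $\epsilon$. The constant also depends on $\sigma_0$.
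\end{cor}
\begin{proof}
Averaging over $q$ shows that Proposition~\ref{prop:chain} holds for $\Fb$ and $\nabla\Fb$. Put $e_t=\zeta_t-\nabla\Fb(x_t)$. The step $d_t$ is within $\eta\|e_t\|$ of the projection of $m_t-\eta\nabla\Fb(x_t)$, which is determined by the past. Hence $|\E\ip{e_t}{d_t}|\le\eta\sigma_0^2$. Also $\E\|\sum_te_t\|\le\sigma_0\sqrt K$. The proof of Lemma~\ref{lem:descent} now gives
\[
\E[\Fb(x_K)-\Fb(x_0)]\le-\rho\,\E\dist(0,\partial_\delta\Fb(x_0))+(C_0+\sigma_0+\sigma_0^2)\rho K^{-\alpha}.
\]
Take $\rho=\min\{\delta,\delta_0\}$, choose $K$ so that the last term is at most $\rho\epsilon/2$, and sum over $1+\lceil2\Delta/(\rho\epsilon)\rceil$ epochs.
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Deterministic lower bounds are obtained by placing a small tooth with a misleading slope at every query \cite{jordan,tianso,konglewis}. Here the teeth must be produced by an LL problem with bounded constants. The next lemma shows that a quadratic program of condition number $\cot^2(\pi\alpha/2)$ can resolve $n$ arbitrary intervals while losing only a factor $n^\alpha$ in slope. It can therefore carry about $\epsilon^{-1/\alpha}$ teeth of slope $\epsilon$.

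\begin{lem}[\bf Ramps]\label{lem:ramp}
Let $0<\alpha<1/2$, $\kappa_0=\cot^2(\pi\alpha/2)$ and $r_1<\dots<r_n$. There exist a symmetric $G\in\R^{2n\times2n}$ with spectrum in $[\kappa_0^{-1/2},\kappa_0^{1/2}]$, vectors $w,w_0$ with $\|w\|\le1$, and a matrix $E$ with $\|E\|\le C_\alpha n^\alpha$, such that
\[
y(t)=\argmin_{y\ge0}\ \tfrac12y^\top Gy-(tw+w_0)^\top y
\]
is affine on each component of $\R\setminus\{r_1,\dots,r_n\}$ and satisfies
\[
(Ey(t))_i=\min\{(t-r_i)_+,\,r_{i+1}-r_i\}\qquad(1\le i<n,\ t\in\R).
\]
The constant $C_\alpha$ depends only on $\alpha$.
\end{lem}

We use one such program to hide each link of the chain function of Carmon et al.\ \cite{cdhs}. Proofs are in Appendix~\ref{app:4}.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa>1$, $L\ge3\sqrt\kappa$ and $2<p<p(\kappa)$. There is $c=c(\kappa,p)>0$ with the following property. Let $0<\epsilon\le\delta\le1$, $\epsilon\le c$ and $\epsilon\delta/c\le\Delta\le1$. For every deterministic method there is an instance of \eqref{eq:P} such that:
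\begin{enumerate}[label=(\roman*),nosep]
\item $g$ is quadratic, the LL feasible set is a box independent of $x$, Assumptions \ref{a1} and \ref{a2}(b) hold, and $F(0)-\inf F\le\Delta$;
\item none of the first $c\,\Delta\delta^{-1}\epsilon^{-1-p}$ queries is $(\epsilon,\delta)$-Goldstein stationary for $F$;
\item for some $q_0>0$ depending on the instance, $\nabla F_q=\nabla F$ at these queries whenever $\|q\|\le q_0$. If the law of $q$ is supported in this ball, none of these queries is $(\epsilon,\delta)$-Goldstein stationary for $\Fb$.
\end{enumerate}
\end{theorem}

By (iii), the bound applies to DS-BLO with its Step 7 replaced by any deterministic rule, provided that the rule and the parameters do not depend on the law of $q$. Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{cor}
Fix $\kappa>1$, $L\ge3\sqrt\kappa$ and $\Delta=1$. Consider all instances, in all dimensions, that satisfy Assumptions \ref{a1} and \ref{a2}(b). The optimal worst-case number of queries of a deterministic method is $\delta^{-1}\epsilon^{-1-p(\kappa)+o(1)}$ as $\epsilon\to0$, uniformly in $\delta\in[\epsilon,1]$. Under Assumption \ref{a2}(a) instead, the exponent of $1/\epsilon$ lies between $1+p(\kappa)\ge1+\frac\pi2\sqrt\kappa$ and $1+32\sqrt\kappa$.
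\end{cor}

\section{Conclusion}

We showed that linearly constrained bilevel problems admit dimension-free rates with no random perturbation, given Clarke subgradients of the implicit function. When the nearly active constraints are well conditioned and $\epsilon\le\delta\le1$, we identified the optimal exponent as a function of $\kappa>1$. Two questions remain open. One is the exact exponent under Assumption~\ref{a2}(a) alone. The other is the optimal dependence on $\delta$ when $\delta\ll\epsilon$, where our upper bound still holds but our lower bound stops growing.

\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{sec:chain}}\label{app:2}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The active rows are linearly independent and $g(x,\cdot)$ is strongly convex. Hence the KKT pair is unique and continuous in $x$ \cite{robinson}. For compatible $S$, \eqref{eq:cond} bounds both $\|A_S\|$ and $\|(A_SH^{-1}A_S^\top)^{-1}\|$, so block elimination bounds the inverse in \eqref{eq:lin}. By the implicit function theorem, the equations
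\[
\nabla_yg+A_S^\top\lambda_S=0,\qquad A_Sy+B_Sx=b_S,\qquad\lambda_{S^c}=0
\]
define a $C^{1,1}$ map near $x$, whose derivative is given by \eqref{eq:lin}. By continuity, the active set at any nearby point is compatible with $x$. Thus $z$ is locally a continuous selection of these finitely many maps. The Lipschitz bound and the inclusion for $\partial F$ are standard properties of such selections \cite[Chapter 4]{scholtes}. A continuous selection of finitely many differences of convex functions is again such a difference \cite[Lemma 4.8]{vz}. Applied to each coordinate, this shows that $z'$ has bounded variation along a path.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:three}]
By Lemma~\ref{lem:basic} it suffices to treat $\zeta=\nabla_xf+J_S^\top\nabla_yf$ with $S$ compatible with $x$. Put $d=x^+-x$ and mark values at $x^+$ by a superscript $+$. Slacks and multipliers are nonnegative at $x^\pm$, while $s_S(x)=0$ and $\lambda_{S^c}(x)=0$. Therefore, coordinatewise,
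\[
0\le\lambda^+_{S^c}\le D^2\lambda_{S^c},\qquad 0\le s_S^+\le D^2s_S=-A_SD^2y-B_SD^2x .
\]
Subtracting the KKT conditions at $x$ from those at $x^+$ gives
\begin{align*}
H(y^+-y)+A_S^\top(\lambda^+-\lambda)_S&=-H_xd-A_{S^c}^\top\lambda^+_{S^c}+O(\|d\|^2),\\
A_S(y^+-y)&=-B_Sd-s_S^+ .
\end{align*}
The vector $\lambda^+_{S^c}$ is supported on rows active at $x^+$, so $\|A_{S^c}^\top\lambda^+_{S^c}\|\le C\|\lambda^+_{S^c}\|$. Comparison with \eqref{eq:lin} yields $\|y^+-y-J_Sd\|\le C(\|D^2x\|+\|D^2z\|+\|d\|^2)$. A first-order expansion of $f$ finishes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:angle}}

Let $\sigma=1+\alpha$ and $\|W\|_\sigma^2=\frac1{2\pi}\int|\xi|^{2\sigma}|\widehat W|^2=[W']^2$.

\emph{Step 1: a Hardy inequality.} We show that, for $W\in C_c^\infty(a,b)$,
\begin{equation}\label{eq:hardy}
\frac{\Gamma(\sigma+\frac12)^2}{\pi}\int_a^bW(t)^2\Big(\frac1{t-a}+\frac1{b-t}\Big)^{2\sigma}dt\le\|W\|_\sigma^2 .
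\end{equation}
We pass from a half-line to an interval by inversion, as is done in \cite{ls} for orders below one.

For $W\in C_c^\infty(0,\infty)$, let $h$ be its Riemann--Liouville derivative of order $\sigma$. Then $\|h\|_{L^2}=\|W\|_\sigma$ and $t^{-\sigma}W(t)=\Gamma(\sigma)^{-1}\int_0^1(1-u)^{\sigma-1}h(ut)\,du$. Minkowski's inequality gives the classical bound
\[
\|t^{-\sigma}W\|_{L^2}\le\frac{\|h\|_{L^2}}{\Gamma(\sigma)}\int_0^1(1-u)^{\sigma-1}u^{-1/2}du=\frac{\sqrt\pi}{\Gamma(\sigma+\frac12)}\|W\|_\sigma .
\]
Next, $W^*(t)=t^{2\sigma-1}W(1/t)$ satisfies $\|W^*\|_\sigma^2=\|W\|_\sigma^2$. For $-\frac12<\sigma<0$ this follows by substitution, because $\|W\|_\sigma^2$ is then a constant multiple of $\iint W(t)W(r)|t-r|^{-1-2\sigma}$. Both sides are analytic in $\sigma>-\frac12$, so the identity holds for all such $\sigma$. If $W\in C_c^\infty(0,1)$, the half-line bound for $W^*$ on $(1,\infty)$ is \eqref{eq:hardy} on $(0,1)$, since $\int (W^*)^2(t-1)^{-2\sigma}=\int W^2(t(1-t))^{-2\sigma}$. Translation and scaling give the general case.

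\emph{Step 2: reduction to smooth functions.} Multiply $U$ and $V$ by $\chi(\cdot/R)$, where $\chi\ge0$ is a smooth cutoff equal to $1$ near $0$. For large $R$ this changes $U'$ and $V'$ by $O(R^{-1/2-\alpha})$ in the seminorm. So we may assume that $U$ and $V$ have compact support. They then lie in $H^{\sigma'}$ for every $\sigma'<3/2$. The positive part is continuous from $H^{\sigma'}$ to $H^\sigma$ when $\sigma<\sigma'<3/2$ \cite[Proposition 1]{mn}. Take a cutoff $\chi$ equal to $1$ on both supports. As $\tau\downarrow0$, the functions $(U-\tau\chi)_+$ and $(V-\tau\chi)_+$ converge to $U$ and $V$ in $H^\sigma$, and they have disjoint supports. After mollifying, we may assume that $U,V\in C_c^\infty$ are nonnegative with disjoint supports. For any such pair, \cite[Theorem 2]{mn} states that
\begin{equation}\label{eq:kernel}
[U',V']=\frac{\Gamma(2\sigma+1)\sin\pi\alpha}{\pi}\iint\frac{U(t)V(r)}{|t-r|^{1+2\sigma}}\,dt\,dr\ \ge0 .
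\end{equation}

\emph{Step 3: a Schur test.} Cover the two supports by finitely many disjoint bounded open intervals $I$, each meeting only one support. Put $W=U+V$ and $W_I=W1_I$. Cross terms are nonnegative by \eqref{eq:kernel}, so $\sum_I\|W_I\|_\sigma^2\le[U']^2+[V']^2$. For $t\in I$, let $l(t)$ and $u(t)$ be the distances from $t$ to the left and right ends of $I$. If $t<r$ lie in different intervals, then $u(t)+l(r)\le r-t$, and
\[
2W(t)W(r)\le W(t)^2\Big(\frac{l(r)}{u(t)}\Big)^{\sigma-1/2}+W(r)^2\Big(\frac{u(t)}{l(r)}\Big)^{\sigma-1/2}.
\]
In the first term we use $l(r)\le r-t-u(t)$ and integrate over $r$, by means of
\[
\int_0^\infty\frac{(v/u)^{\sigma-1/2}}{(u+v)^{1+2\sigma}}\,dv=\frac{\Gamma(\sigma+\frac12)^2}{\Gamma(2\sigma+1)}\,u^{-2\sigma}.
\]
The second term is treated symmetrically. By \eqref{eq:kernel} and then \eqref{eq:hardy},
\[
[U',V']\le\frac{\sin\pi\alpha}{2}\,\frac{\Gamma(\sigma+\frac12)^2}{\pi}\int W^2\,(u^{-2\sigma}+l^{-2\sigma})\le\frac{\sin\pi\alpha}2\big([U']^2+[V']^2\big).
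\]
Replacing $(U,V)$ by $(\theta U,V/\theta)$ and optimizing over $\theta>0$ proves the lemma.\qed

\subsubsection{Proof of Proposition \ref{prop:reg}}

\emph{Freezing the Hessian.} By dilation we may take $K=1$. The substitution $y\mapsto H(0)^{1/2}y$ preserves \eqref{eq:cond} and changes the other constants by bounded factors, so we may also take $H(0)=I$. Put
\[
n=A^\top\lambda,\qquad\phi=y'+n',\qquad\omega=(\phi,x'),\qquad w=A\phi+Bx'.
\]
Differentiating the KKT conditions gives, almost everywhere,
\begin{equation}\label{eq:frozen}
\phi=(I-H)y'-H_xx',\qquad s'=An'-w .
\end{equation}
Let $u$ be supported in $[0,1]$, and let $M(t)$ be a matrix function that is bounded by $\theta$ and $\theta$-Lipschitz. The double integral for the seminorm shows that $\|u\|_{L^2}\le C[u]$ and $[Mu]\le\theta[u]+C\theta\|u\|_{L^2}\le C\theta[u]$. Applied to \eqref{eq:frozen}, this gives $[\omega]\le C\delta_0[z']+C[x']$. We will show that, for all sufficiently small $\delta_0$,
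\begin{equation}\label{eq:goal}
[z']\le C[\omega],
\end{equation}
with $C$ independent of $\delta_0$. Since $[z']<\infty$ by Lemma~\ref{lem:basic}, the proposition then follows by decreasing $\delta_0$ and absorbing the term $C\delta_0[z']$.

\medskip\emph{Case 1: Assumption \ref{a2}(b) and $p>p(\kappa)$.} A row that is active somewhere on the path has slack at most $C\delta_0\le1/L$ at time $0$. Delete all other rows, whose multipliers vanish along the path. Then $G=AA^\top$ has spectrum in $[\mu,\kappa\mu]$. Moreover $s'=G\lambda'-w$ and $[w]\le C[\omega]$. From $(G-\mu I)(\kappa\mu I-G)\succeq0$ we obtain Kantorovich's inequality
\[
(1+\kappa)\mu\,[\lambda',G\lambda']\ge[G\lambda']^2+\kappa\mu^2[\lambda']^2\ge2\sqrt\kappa\,\mu\,[\lambda'][G\lambda'].
\]
Lemma~\ref{lem:angle} for each pair $(\lambda_i,s_i)$, followed by Cauchy--Schwarz, gives $[\lambda',s']\le\sin(\pi\alpha)[\lambda'][s']$. Combining the two bounds,
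\[
\Big(\frac{2\sqrt\kappa}{1+\kappa}-\sin\pi\alpha\Big)[G\lambda']\le2[w].
\]
The coefficient is positive because $2\sqrt\kappa/(1+\kappa)=\sin(\pi/p(\kappa))$. Hence $[\lambda']\le C[\omega]$, and $y'=\phi-A^\top\lambda'$ gives \eqref{eq:goal}.

\medskip\emph{Case 2: Assumption \ref{a2}(a) and $p>32\sqrt\kappa$.} Rows that are active at different times may now be linearly dependent. We therefore work in time windows and project out the rows that stay active throughout a window.

Let $S_t=\{i:\lambda_i(t)>0\}$. For small $\delta_0$, the spectrum of $A_{S_t}A_{S_t}^\top$ lies in $[\mu/2,2\kappa\mu]$. For almost every $t$, the vector $\lambda'(t)$ is supported on $S_t$ and $s'(t)$ vanishes on $S_t$. By \eqref{eq:frozen},
\begin{equation}\label{eq:test}
\ip{A^\top\nu}{n'(t)}=\ip{\nu}{w(t)}\quad\text{for every $\nu$ supported on }S_t .
\end{equation}
For $a<b$ let $S=\bigcap_{a\le t\le b}S_t$, and let $Q=Q_{a,b}$ be the orthogonal projector onto $\ker A_S$. The norm $\|QA^\top\nu\|$ is the minimum of $\|A^\top\nu\|$ over the coordinates $\nu_S$. Hence, for $t\in[a,b]$ and $\nu$ supported on $S_t$,
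\begin{equation}\label{eq:equiv}
\tfrac\mu2\|\nu_{S^c}\|^2\le\|QA^\top\nu\|^2\le2\kappa\mu\|\nu_{S^c}\|^2 .
\end{equation}

On $[a,b]$ write $Qn=A^\top\nu$, where $\nu$ is obtained from $\lambda$ by subtracting $(A_SA_S^\top)^{-1}A_Sn$ in the coordinates $S$. Both $\nu(t)$ and $\nu'(t)$ are supported on $S_t$. Let $\mathcal I=\int_a^b\|Qn'\|^2$. By \eqref{eq:test}, $\mathcal I=\int_a^b\ip{\nu'}{w}$, and for almost all $a<b$,
\[
\mathcal I=\ip{Qn(b)}{n'(b)}-\ip{Qn(a)}{n'(a)}+\int_a^b\ip{\nu'(t)}{w(t)-w(a)}\,dt+\ip{\nu(b)}{w(a)-w(b)} .
\]
Any $\widetilde\nu$ supported on one set $S_r$ satisfies $|\ip{\widetilde\nu}{w(t)-w(a)}|\le C\|A^\top\widetilde\nu\|\,\|\omega(t)-\omega(a)\|$. Each $\lambda_i$ with $i\notin S$ vanishes somewhere in $[a,b]$, so \eqref{eq:equiv} gives $\|Qn(b)\|^2\le4\kappa(b-a)\mathcal I$. Young's inequality now yields
\begin{equation}\label{eq:window}
\begin{split}
\tfrac12\mathcal I\le{}&\ip{Qn(b)}{n'(b)}-\ip{Qn(a)}{n'(a)}\\
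&+C\int_a^b\|\omega(t)-\omega(a)\|^2dt+C(b-a)\|\omega(b)-\omega(a)\|^2 .
\end{split}
\end{equation}

We average this inequality over all windows. Let $\beta=2\alpha$ and fix $h>0$. For $\gamma>0$ define
\[
M^-_\gamma(t)=\gamma\int_0^\infty\frac{Q_{t-u,t}}{(u+h)^{1+\gamma}}\,du,\qquad
M^+_\gamma(t)=\gamma\int_0^\infty\frac{Q_{t,t+u}}{(u+h)^{1+\gamma}}\,du .
\]
In each integral the projectors increase with $u$. On the subspace that enters their range at $u_0$, the integral acts as $(u_0+h)^{-\gamma}$. Thus $M^\pm_\gamma=(M_1^\pm)^\gamma$. Consider the finite quantities
\[
\Phi^\pm=\int_0^1\ip{n'}{M^\pm_\beta n'}\,dt,\qquad N^\pm=\int_0^1\ip{n}{M^\pm_{2+\beta}n}\,dt .
\]
Multiply \eqref{eq:window} by $(1+\beta)(b-a+h)^{-2-\beta}$ and integrate over all real $a<b$. On the left, use $Q_{a,b}\succeq Q_{a,t}$ or $Q_{a,b}\succeq Q_{t,b}$ for $a<t<b$. On the right, the two boundary terms become $\int\ip{n}{M^-_{1+\beta}n'}$ and $-\int\ip{n}{M^+_{1+\beta}n'}$, which we bound by Cauchy--Schwarz. The other two terms integrate to at most $C[\omega]^2$. We obtain
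\begin{equation}\label{eq:avg}
\frac{\max\{\Phi^-,\Phi^+\}}{2\beta}\le\sqrt{N^-\Phi^-}+\sqrt{N^+\Phi^+}+C[\omega]^2 .
\end{equation}

Let $\tau_i(t)\in[0,\infty]$ be the time elapsed since $\lambda_i$ last vanished. Then
\[
N^-\overset{(a)}{\le}2\kappa\mu\sum_i\int_\R\frac{\lambda_i^2}{(\tau_i+h)^{2+\beta}}
\overset{(b)}{\le}8\kappa\mu\sum_i\int_\R\frac{(\lambda_i')^2}{(\tau_i+h)^{\beta}}
\overset{(c)}{\le}16\kappa\,\Phi^- .
\]
Here $(a)$ and $(c)$ follow from \eqref{eq:equiv}. Step $(b)$ is Hardy's inequality
\[
\int_0^Tu^2(\tau+h)^{-2-\beta}d\tau\le4\int_0^T(u')^2(\tau+h)^{-\beta}d\tau\qquad\text{for }u(0)=0,
\]
applied on each component of $\{\lambda_i>0\}$ with a finite left end. In the same way, $N^+\le16\kappa\Phi^+$. Since $1/(2\beta)=p/4>8\sqrt\kappa$, \eqref{eq:avg} gives $\Phi^\pm\le C[\omega]^2$, uniformly in $h$. Letting $h\downarrow0$,
\begin{equation}\label{eq:transient}
\iint_{a<b}\frac{\|Q_{a,b}n'(a)\|^2+\|Q_{a,b}n'(b)\|^2}{(b-a)^{1+2\alpha}}\,da\,db\le C[\omega]^2 .
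\end{equation}

Finally, at both $t=a$ and $t=b$ we have $y'+A_S^\top\lambda_S'=\phi-A_{S^c}^\top\lambda'_{S^c}$ and $A_Sy'=-B_Sx'$. These two systems have the same matrix, and its inverse is bounded by $C$. Subtracting them and using \eqref{eq:equiv} gives
\[
\|z'(b)-z'(a)\|\le C\big(\|\omega(b)-\omega(a)\|+\|Qn'(a)\|+\|Qn'(b)\|\big).
\]
Together with \eqref{eq:transient}, this proves \eqref{eq:goal}.\qed

\subsection{Proofs of Section \ref{sec:lower}}\label{app:4}

\subsubsection{Proof of Lemma \ref{lem:ramp}}

\emph{An infinite system.} Let $\theta=\frac12-\alpha$ and $(1-\xi)^{\theta-1}=\sum_{k\ge0}c_k\xi^k$. Then $0<c_k\le C_\alpha(k+1)^{-\theta}$. Set $c_k=0$ for $k<0$. For $j\in\Z$, define sequences indexed by $i\in\Z$, and pairs of such sequences, by
\[
P^j_i=c_{j-i},\qquad R^j_i=c_{i-j-1},\qquad X^j=(P^j,-R^j),\qquad Y^j=(-R^j,P^j).
\]
The numbers $c_k-c_{k-1}$ are the coefficients of $(1-\xi)^\theta$, and they are summable. For $0<\omega<2\pi$ we have $(1-e^{\mathrm i\omega})^\theta=(2\sin\frac\omega2)^\theta e^{\mathrm i\varphi}$ with $\varphi=\theta(\omega-\pi)/2$. Hence the Fourier series of $X^j-X^{j-1}$ and $Y^j-Y^{j-1}$ equal $e^{\mathrm ij\omega}(2\sin\frac\omega2)^\theta$ times $(e^{-\mathrm i\varphi},e^{\mathrm i\varphi})$ and $(e^{\mathrm i\varphi},e^{-\mathrm i\varphi})$, respectively. The Hermitian matrix
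\[
\frac1{\cos2\varphi}\begin{pmatrix}1&\mathrm i\sin2\varphi\\-\mathrm i\sin2\varphi&1\end{pmatrix}
\]
maps the first of these vectors to the second. Its eigenvalues $(1\pm\sin2\varphi)/\cos2\varphi$ lie in $[\kappa_0^{-1/2},\kappa_0^{1/2}]$, because $|2\varphi|<\frac\pi2-\pi\alpha$. Replacing $\omega$ by $2\pi-\omega$ conjugates it. It is therefore the symbol of a real symmetric operator $\mathcal G$ on $\ell^2(\Z)^2$ with spectrum in that interval, and $\mathcal G(X^j-X^0)=Y^j-Y^0$ for all $j$.

\emph{A finite system.} Let $I$ consist of the indices $1,\dots,n$ in both copies of $\Z$. Let $O$ consist of the indices $i\le0$ in the first copy and $i>n$ in the second. For $0\le j\le n$, the vector $X^j$ vanishes outside $I\cup O$, and $Y^j$ vanishes on $O$. The Schur complement
\[
G=\mathcal G_{II}-\mathcal G_{IO}\mathcal G_{OO}^{-1}\mathcal G_{OI}
\]
has spectrum in the same interval and satisfies $G(X^j_I-X^0_I)=Y^j_I-Y^0_I$. Thus $w:=GX^j_I-Y^j_I$ does not depend on $j\in\{0,\dots,n\}$. Taking $j=0$ gives $\|w\|\le C_\alpha(\sum_{k<n}c_k^2)^{1/2}\le C_\alpha n^\alpha$.

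\emph{The solution path.} Put $r_0=-\infty$ and $r_{n+1}=\infty$. Define a continuous map $y=(u,v):\R\to\R^{2n}$ by $y'=X^j_I$ on $(r_j,r_{j+1})$ and $u_i(r_i)=v_i(r_i)=0$. Then $u_i$ is zero before $r_i$ and positive after it, while $v_i$ is positive before $r_i$ and zero after it. Since $(v,u)'=Y^j_I$ on $(r_j,r_{j+1})$, the vector $w_0:=Gy(t)-tw-(v(t),u(t))$ is constant. The gradient of the objective at $y(t)$ is therefore $(v(t),u(t))$. It is nonnegative and complementary to $y(t)$, so $y(t)$ is the minimizer.

Let $(1-\xi)^{1-\theta}=\sum_kb_k\xi^k$, so that $\sum_k|b_k|=2$. Set $(Ey)_i=\sum_{l=i}^nb_{l-i}u_l$. Then $\|E\|\le2$, and $(Ey(t))_i=0$ for $t\le r_i$. On $(r_j,r_{j+1})$ the derivative of $(Ey(t))_i$ is $\sum_{l=i}^jb_{l-i}c_{j-l}$, which equals $1$ if $j=i$ and $0$ otherwise. This is the required ramp. It remains to divide $y,w,w_0$ by $\max\{1,\|w\|\}$ and to multiply $E$ by the same number.\qed

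\subsubsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: the chain.} For every $J\ge1$ there is a smooth function $\psi_0:\R^J\to\R$ with the following properties \cite{cdhs}, \cite[Lemma 2]{acdfsw}:
\begin{itemize}[nosep]
\item $\psi_0(0)-\inf\psi_0\le12J$, $\|\nabla\psi_0\|_\infty\le23$, and $\nabla\psi_0$ is $152$-Lipschitz;
\item if $\xi_i=0$ for all $i\ge j$, then $\partial_i\psi_0(\xi)=0$ for all $i>j$;
\item if $\xi_J=0$, then $\|\nabla\psi_0(\xi)\|>1$.
\end{itemize}
Take $J=\lfloor\Delta/(11000\,\epsilon\delta)\rfloor$ and $\psi(\xi)=912\,\epsilon\delta\,\psi_0(\xi/(304\delta))$. Since $\epsilon\le\delta$ and $\Delta\le1$,
\begin{equation}\label{eq:psi}
\psi(0)-\inf\psi<\Delta,\qquad\|\nabla\psi\|_\infty\le69\epsilon,\qquad\|\nabla\psi\|\le1,\qquad\operatorname{Lip}(\nabla\psi)\le\frac{3\epsilon}{2\delta},
\end{equation}
and $\|\nabla\psi(\xi)\|>3\epsilon$ whenever $\xi_J=0$. Let $N=\lfloor c_1\epsilon^{-p}\rfloor$, where $c_1=c_1(\kappa,p)$ is fixed in Step 4. Put $T=JN$ and $d_u=T+2J$. If $c$ is small enough, then $J,N\ge1$ and $T\ge c\Delta\delta^{-1}\epsilon^{-1-p}$.

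\emph{Step 2: the answers.} A repeated query can be answered from memory, so we may assume that the queries $x_1,\dots,x_T$ are distinct. Split them into $J$ consecutive batches of size $N$. We choose orthonormal vectors $e_1,v_1,\dots,e_J,v_J$ as the method runs. The vector $e_j$ is chosen before batch $j$. The vector $v_j$ is chosen after batch $j$, orthogonal to all queries made so far. For $x_l$ in batch $j$, put
\[
\xi^l=(v_1^\top x_l,\dots,v_{j-1}^\top x_l,0,\dots,0),\qquad\gamma_l=\partial_j\psi(\xi^l),
\]
and answer with
\begin{equation}\label{eq:answer}
\text{the value }\psi(\xi^l)\quad\text{and the gradient }\sum_{i<j}\partial_i\psi(\xi^l)v_i+\gamma_le_j .
\end{equation}
This fixes all queries. With $V=[v_1\cdots v_J]$ we have $V^\top x_l=\xi^l$. So \eqref{eq:answer} agrees with the value and gradient of $\psi(V^\top x)$, except for the term $\gamma_l(e_j-v_j)$ in the gradient. The LL problem will supply this term.

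\emph{Step 3: the teeth.} Choose a unit vector $u$ for which the numbers $u^\top x_l$ are distinct, and put
\[
t_j(x)=(e_j-v_j+\tau u)^\top x .
\]
For all small $\tau>0$, each $t_j$ takes distinct values at the $T$ queries. Let $0<\eta\le\tau$ be less than one tenth of every gap between such values. Let $\sigma_l\in\{\pm1\}$ satisfy $\gamma_l=\sigma_l|\gamma_l|$. For $x_l$ in batch $j$, define
\[
h_l(x)=|\gamma_l|\,\big(2\eta-|t_j(x)-t_j(x_l)-\sigma_l\eta|\big)_+ .
\]
Near $x_l$ we have $h_l(x)=|\gamma_l|\eta+\gamma_lt_j(x-x_l)$, and all other $h_{l'}$ vanish.

Apply Lemma~\ref{lem:ramp} with $\alpha=1/p$ to the $3N$ breakpoints of the teeth of batch $j$. Let $g_j(t,y^j)$ be the resulting quadratic objective. Let $y^0(x)$ be the concatenation over $j$ of the minimizers of $g_j(t_j(x),\cdot)$ on the orthant. Each tooth is $|\gamma_l|$ times the difference of two ramps, and different teeth use different ramps. Hence $h(x):=(h_l(x))_{l\le T}=\widetilde Ey^0(x)$ for a block diagonal matrix with
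\[
\|\widetilde E\|\le69\sqrt2\,\epsilon\,C_\alpha(3N)^\alpha\le C'_\alpha c_1^\alpha .
\]

\emph{Step 4: the instance.} Adding up the teeth would make $\nabla_yf$ too large. Instead we use the fact that at most one tooth is nonzero near each query. Let $T'\ge T$ be a power of two. Let $U$ consist of $T$ columns of an orthogonal $T'\times T'$ matrix with entries $\pm1/\sqrt{T'}$, and put $W=U\widetilde E$. For $y=(y^0,y^+,y^-)$ with $y^0=(y^1,\dots,y^J)$ and $y^\pm\in\R^{T'}$, define
\begin{align*}
g(x,y)&=\sum_{j=1}^Jg_j(t_j(x),y^j)+\tfrac12\|y^+-y^--Wy^0\|^2+\ip{y^+}{y^-},\\
f(x,y)&=\psi(V^\top x)+\frac{\mathbf 1^\top(y^++y^-)}{\sqrt{T'}}+\phi(x),\\
\phi(x)&=-\sum_{l=1}^T\chi(x-x_l)\big(|\gamma_l|\eta+\gamma_l\tau\,u^\top(x-x_l)\big).
\end{align*}
Here $\chi$ is a smooth bump, independent of $\tau$ and $\eta$, which equals $1$ near $0$ and whose translates to the queries have disjoint compact supports. Thus $\|\phi\|_{C^2}\to0$ as $\tau\to0$.

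The Hessian $\nabla^2_{yy}g$ is within $\sqrt2\|W\|+\|W\|^2$ of a block diagonal matrix with spectrum in $[\kappa_0^{-1/2},\kappa_0^{1/2}]$. Since $p<p(\kappa)$, we have $\kappa_0<\kappa$. Fix $c_1$ so small that the spectrum of $\nabla^2_{yy}g$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$.

On the orthant, the last two terms of $g$ are nonnegative, and they vanish when $y^\pm=(\pm Wy^0)_+$. The minimizer over the orthant is therefore $y^0=y^0(x)$, $y^\pm=(\pm Uh(x))_+$. We take the feasible set to be $[0,R]^{d_\ell}$. Here $R>2$ is so large that this minimizer has all coordinates below $R-1$ whenever $x$ is within distance $1$ of $\{0,x_1,\dots,x_T\}$. Write
\[
F(x)=\psi(V^\top x)+\Psi(x)+\phi(x).
\]
Then $\Psi\ge0$ everywhere, and $\Psi(x)=\|Uh(x)\|_1/\sqrt{T'}$ on the region just described.

\emph{Step 5: verification of (i).} For small $\tau$, the quantities $\|\nabla f\|$, $\operatorname{Lip}(\nabla f)$ and $\|\nabla^2_{xy}g\|$ are at most $2$. The nearly active rows are orthonormal. Hence Assumptions \ref{a1} and \ref{a2}(b) hold with $\mu=\kappa^{-1/2}$ and any $L\ge3\sqrt\kappa$. Since $\Psi\ge0$ and $\Psi(0)\to0$ as $\tau\to0$, \eqref{eq:psi} gives $F(0)-\inf F\le\Delta$ for small $\tau$.

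\emph{Step 6: verification of (ii).} Near $x_l$ only the coordinate $h_l$ of $h$ can be nonzero, so $\Psi=h_l$ there. If $x_l$ is in batch $j$, it follows that
\[
F(x)=\psi(V^\top x)+\gamma_l(e_j-v_j)^\top(x-x_l)\qquad\text{near }x_l .
\]
Thus $F$ is smooth near each query and produces the answers \eqref{eq:answer}. On this instance the method therefore makes exactly the queries $x_1,\dots,x_T$.

Fix $l$. Since $\xi^l_J=0$, we have $\|\nabla\psi(\xi^l)\|>3\epsilon$. Let $a=\nabla\psi(\xi^l)/\|\nabla\psi(\xi^l)\|$ and $d=\sum_ja_j(e_j+v_j)$. Then
\[
\|d\|=\sqrt2,\qquad V^\top d=a,\qquad t_j(d)=\tau u^\top d\quad\text{for all }j .
\]
By \eqref{eq:psi}, the derivative of $\psi(V^\top x)$ along $d$ exceeds $3\epsilon/2$ on the ball of radius $\delta$ around $x_l$. The LL problem depends on $x$ only through $(t_j(x))_j$, and $\Psi$ is a $\sqrt{2\kappa}$-Lipschitz function of this vector. So the Lipschitz constant of $\Psi+\phi$ along $d$ tends to $0$ with $\tau$. For small $\tau$, every $\zeta\in\partial_\delta F(x_l)$ then satisfies $\ip{\zeta}{d}\ge1.45\,\epsilon$. Consequently $\|\zeta\|\ge1.45\,\epsilon/\sqrt2>\epsilon$, which proves (ii).

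\emph{Step 7: verification of (iii).} The Lipschitz bound along $d$ holds unchanged after adding $q^\top y$ to $g$, and hence after averaging over $q$. So no query is $(\epsilon,\delta)$-Goldstein stationary for $\Fb$.

No value $t_j(x_l)$ is a breakpoint, and $Uh(x)$ is $h_l(x)\ge0$ times a fixed vector near $x_l$. Hence $y^*$ is affine near $x_l$, and so is the multiplier $\lambda=\nabla_yg$ of the lower bounds. The upper bounds are inactive there. A nonnegative affine function that vanishes at $x_l$ vanishes near $x_l$. Thus only the coordinates of $z=(y^*,\lambda)$ that are positive at $x_l$ can vary. Let $z_q$ be the perturbed KKT pair. For small $q$, these coordinates are also positive in $z_q(x_l)$. It follows that $z_q(x_l)+z(x)-z(x_l)$ satisfies the perturbed KKT conditions for all $x$ near $x_l$, and so it equals $z_q(x)$. Since $f$ is the sum of a function of $x$ and a linear function of $y$, we get $\nabla F_q(x_l)=\nabla F(x_l)$. There are finitely many queries, so one $q_0>0$ works for all of them.\qed

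\end{document}
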